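# A short proof of asymptotic normality for estimated Hermite coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Janicki and McElroy (2016), a central limit theorem for the estimated Hermite coefficients of a monotonic transformation of Gaussian data. The observations are i.i.d., with a density that is continuous and positive on the interior of an interval of support. The trimming level is either fixed or, under a tail integrability condition, tends to zero. The proof combines an exact identity with one inequality for the normal quantile function, dominated convergence, and the classical central limit theorem. It uses no limit theorem for empirical or quantile processes. It also removes the original assumptions on the derivative of the density and allows trimming to vanish at any rate, or to be omitted. With the Breuer–Major theorem, the same argument covers transformations of stationary Gaussian sequences with absolutely summable autocorrelations.

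**Keywords:** Hermite polynomials; L-statistics; quantile function; trimming; Gaussian subordination

**AMS Subject Classification:** 62G20; 62G30; 60F05

## 1. Introduction

A random variable with quantile function $Q$ has the same law as $g(Z)$, where $Z$ is standard normal and $g=Q\circ\Phi$. The Hermite coefficients of $g$ are integrals of $Q$ against polynomials in the normal quantile function, and replacing $Q$ by its sample version estimates them by L-statistics. Related quantities have been studied as Hermite L-moments by Decurninge (2014) and An, Zhang, Oja, and Marron (2019).

Theorem 2.1 of Janicki and McElroy (2016) establishes the joint asymptotic normality of these estimates, first with a fixed trimming level and then, under two further conditions, with trimming level $1/n$. The first part is deduced from weak convergence of the quantile process (van der Vaart 1998, Corollary 21.5). The second is harder, because the weights are unbounded. It is deduced from an approximation of the quantile process by Brownian bridges (Csörgő 1983) and a theorem on integrals of that process (Csörgő and Horváth 1993, Theorem 6.4.1).

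The literature on L-statistics offers other ways to handle unbounded weights. Shorack (1972) used weighted empirical processes under power growth conditions. For Hermite weights these require a moment of order greater than two, which the theorem does not assume (see Section 3). Mason and Shorack (1992) obtained a necessary and sufficient tail condition for regularly varying weights, a sharper criterion than is sought here, by a much longer analysis. Krätschmer, Schied, and Zähle (2015) treated unbounded monotone weights by a functional delta method, which takes as input weak convergence of the empirical process in a weighted supremum norm.

Among more recent results, Wei and Zitikis (2022) gave an elementary treatment of indicator weights, and referred to weighted limit theorems for general ones. Beare and Kaji (2026a) characterised convergence of the quantile process in $L^1(0,1)$, which yields limits for bounded weights. Beare and Kaji (2026b) analysed the integrated quantile process through an exact remainder identity.

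The closest earlier argument is that of Boos (1979); see also Serfling (1980, Section 8.2.4). There the estimation error is written as an integral of $\hat F-F$ against an average of the weight function between $F$ and $\hat F$, and boundedness of the weight controls the remainder. We borrow this representation. The additional observation in this paper is that, for Hermite weights, the average has a deterministic bound that depends on neither $\hat F$ nor the trimming level. The tail condition in the theorem is exactly what makes this bound integrable against the standard deviation of $\sqrt n\,\hat F$. Dominated convergence then disposes of the remainder, and the only information needed about $\hat F(x)$ is its mean and variance at each single point $x$. No coupling, tightness argument, maximal inequality, or estimate for extreme order statistics is required.

Section 2.1 states and proves the theorem. Section 2.2 applies the proof to transformed Gaussian sequences with absolutely summable autocorrelations, which confirms a conjecture of Janicki and McElroy (2016) in the jointly Gaussian case. Section 3 compares the hypotheses through two examples, and Section 4 concludes.

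## 2. Methodology

### 2.1. *The i.i.d. case*

Write $\phi$, $\Phi$ and $\Xi=\Phi^{-1}$ for the standard normal density, distribution function and quantile function. Let $H_k=(-1)^k\phi^{(k)}/(\sqrt{k!}\,\phi)$ be the normalised Hermite polynomial of degree $k$. Fix $m\ge0$ and put $\boldsymbol H_m=(H_0,\dots,H_m)^{\mathrm T}$. Throughout, $|\cdot|$ is the Euclidean norm, and $C$ denotes constants depending only on $m$.

We assume that $F$ is a continuous distribution function with a continuous, strictly positive derivative $f$ on $(a,b)=\{x:0<F(x)<1\}$, which may be the whole line. Its inverse $Q:(0,1)\to(a,b)$ then has the continuous derivative $q=1/f(Q)$.

Let $\hat F$ be the empirical distribution function of $X_1,\dots,X_n$, and let $\hat Q(u)=\inf\{x:\hat F(x)\ge u\}$. For $0\le\epsilon<1/2$, define the weight
$$
\boldsymbol h^\epsilon(u)=\boldsymbol H_m(\Xi(u))\,I\{\epsilon<u<1-\epsilon\}.
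$$
The trimmed Hermite coefficients and their estimates are
$$
\boldsymbol J_m^\epsilon=\int_0^1Q(u)\boldsymbol h^\epsilon(u)\,\mathrm du,\qquad
\hat{\boldsymbol J}_m^\epsilon=\int_0^1\hat Q(u)\boldsymbol h^\epsilon(u)\,\mathrm du .
$$

The growth of the weight near $0$ and $1$ is handled by the following inequality, whose right-hand side does not involve $s$.

**Lemma 2.1** *Let $t,\theta\in(0,1)$, $s\in[0,1]$, and $r(\theta)=\sqrt{2\log(1/\theta)}$. Then*
$$
|\Xi(\theta t+(1-\theta)s)|\le|\Xi(t)|+r(\theta).
$$

*Proof* Put $x=|\Xi(t)|$, $r=r(\theta)$ and $u=\theta t+(1-\theta)s$, so that $u\ge\theta t$ and $1-u\ge\theta(1-t)$. For $z\ge0$ we have $\phi(z+r)\le \mathrm e^{-r^2/2}\phi(z)=\theta\phi(z)$. Integrating over $z>x$ gives
$$
\Phi(-x-r)\le\theta\,\Phi(-x)=\theta\min(t,1-t)\le\min(u,1-u)=\Phi(-|\Xi(u)|).
$$
Hence $|\Xi(u)|\le x+r$. ■

**Theorem 2.1** *Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$ as above. Suppose that either*

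(i) *$\epsilon_n=\epsilon\in(0,1/2)$ for all $n$; or*

(ii) *$\epsilon_n\in[0,1/2)$, $\epsilon_n\to\epsilon=0$, and*
$$
\int_0^1|H_k(\Xi(t))|\sqrt{t(1-t)}\,q(t)\,\mathrm dt<\infty,\qquad k=0,\dots,m. \tag{1}
$$

*Then, with $B$ a standard Brownian bridge,*
$$
\sqrt n\,(\hat{\boldsymbol J}_m^{\epsilon_n}-\boldsymbol J_m^{\epsilon_n})\overset{\mathcal L}{\Longrightarrow}\int_\epsilon^{1-\epsilon}q(t)B(t)\boldsymbol H_m(\Xi(t))\,\mathrm dt. \tag{2}
$$
*The limit is a centred normal vector whose covariance matrix $\boldsymbol V^\epsilon$ has entries*
$$
V^\epsilon_{i,j}=\int_\epsilon^{1-\epsilon}\!\!\int_\epsilon^{1-\epsilon}q(s)q(t)H_i(\Xi(s))H_j(\Xi(t))\,(s\wedge t-st)\,\mathrm ds\,\mathrm dt. \tag{3}
$$

*Proof* The variables $U_i=F(X_i)$ are uniform, with empirical distribution function $\hat G=\hat F\circ Q$. Put $b_n(t)=\sqrt n\,(t-\hat G(t))$. Then
$$
E\,b_n(t)^2=t(1-t), \tag{4}
$$
and in particular $\hat G(t)\to t$ in probability for each $t$.

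Let $w(t)=(1+|\Xi(t)|)^m$ and $T=(\epsilon/2,1-\epsilon/2)$. In both cases,
$$
\int_T w(t)\sqrt{t(1-t)}\,q(t)\,\mathrm dt<\infty. \tag{5}
$$
In case (i) the integrand is bounded on $T$. In case (ii), Equation (5) follows from (1), since $(1+|x|)^m\le C(|H_0(x)|+|H_m(x)|)$.

*Step 1: a deterministic bound.* The average of the weight between $t$ and $\hat G(t)$ is
$$
\bar{\boldsymbol h}_n(t)=\int_0^1\boldsymbol h^{\epsilon_n}\big(\theta t+(1-\theta)\hat G(t)\big)\,\mathrm d\theta .
$$
Since $|\boldsymbol H_m(x)|\le C(1+|x|)^m$, Lemma 2.1 bounds the norm of the integrand by $Cw(t)(1+r(\theta))^m$. All nonnegative powers of $\log(1/\theta)$ are integrable on $(0,1)$. Hence, for every $n$, every $t\in(0,1)$ and every sample,
$$
|\bar{\boldsymbol h}_n(t)|+|\boldsymbol h^\epsilon(t)|\le Cw(t). \tag{6}
$$

*Step 2: an exact identity.* We have $Q(u)\le x$ if and only if $u\le F(x)$, and likewise for $\hat Q$ and $\hat F$. Almost surely all observations lie in $(a,b)$, so the substitution $x=Q(t)$ gives
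$$
\begin{aligned}
\hat Q(u)-Q(u)&=\int_a^b\big(I\{Q(u)\le x\}-I\{\hat Q(u)\le x\}\big)\,\mathrm dx\\
&=\int_0^1\big(I\{u\le t\}-I\{u\le\hat G(t)\}\big)\,q(t)\,\mathrm dt .
\end{aligned}
$$
Multiply by $\boldsymbol h^{\epsilon_n}(u)$ and integrate over $u$. Because $\int_{\hat G(t)}^t\boldsymbol h^{\epsilon_n}(u)\,\mathrm du=(t-\hat G(t))\bar{\boldsymbol h}_n(t)$, Fubini's theorem yields
$$
\sqrt n\,(\hat{\boldsymbol J}_m^{\epsilon_n}-\boldsymbol J_m^{\epsilon_n})=\int_0^1b_n(t)\,\bar{\boldsymbol h}_n(t)\,q(t)\,\mathrm dt. \tag{7}
$$

To justify the interchange, note that the absolute double integral equals $\int_0^1|\hat Q-Q|\,|\boldsymbol h^{\epsilon_n}|\,\mathrm du$, which is finite if $\epsilon_n>0$. If $\epsilon_n=0$, the estimate in Step 1 bounds it by $C\int_0^1|b_n|wq\,\mathrm dt$, which has finite mean by (4) and (5). As $\hat Q$ is bounded and $\boldsymbol h^0$ is integrable, this also shows that $\boldsymbol J_m^0$ exists in case (ii).

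*Step 3: replacing $\bar{\boldsymbol h}_n$ by $\boldsymbol h^\epsilon$.* Fix $t\in(0,1)$ other than $\epsilon$ and $1-\epsilon$. On some neighbourhood of $t$, the function $\boldsymbol h^\epsilon$ is continuous and equals $\boldsymbol h^{\epsilon_n}$ for all large $n$. Therefore $\bar{\boldsymbol h}_n(t)\to\boldsymbol h^\epsilon(t)$ in probability, and by (6) also in mean square. The Cauchy–Schwarz inequality and (4) now give
$$
E\int_T|b_n|\,|\bar{\boldsymbol h}_n-\boldsymbol h^\epsilon|\,q\,\mathrm dt
\le\int_T\sqrt{t(1-t)}\,\big(E|\bar{\boldsymbol h}_n(t)-\boldsymbol h^\epsilon(t)|^2\big)^{1/2}q(t)\,\mathrm dt\longrightarrow0, \tag{8}
$$
where the convergence is dominated, by (5) and (6).

In case (ii), $T=(0,1)$. In case (i), both $\bar{\boldsymbol h}_n$ and $\boldsymbol h^\epsilon$ vanish outside $T$ on the event $\{\hat G(\epsilon/2)\le\epsilon,\ \hat G(1-\epsilon/2)\ge1-\epsilon\}$, whose probability tends to one. In either case, (7) and (8) imply
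$$
\sqrt n\,(\hat{\boldsymbol J}_m^{\epsilon_n}-\boldsymbol J_m^{\epsilon_n})=\frac1{\sqrt n}\sum_{i=1}^n\boldsymbol\psi(U_i)+o_P(1), \tag{9}
$$
where
$$
\boldsymbol\psi(u)=\int_0^1(t-I\{u\le t\})\,\boldsymbol h^\epsilon(t)q(t)\,\mathrm dt.
$$

*Step 4: the limit.* Let $Y(t)$ denote either $t-I\{U_1\le t\}$ or $B(t)$. Both processes are centred with covariance $s\wedge t-st$, so $E|Y(s)Y(t)|\le\sqrt{s(1-s)t(1-t)}$. By (5), (6) and Fubini's theorem, $\int_0^1Y\boldsymbol h^\epsilon q\,\mathrm dt$ converges absolutely almost surely and has mean zero and covariance $\boldsymbol V^\epsilon$.

For the first choice of $Y$ the integral is $\boldsymbol\psi(U_1)$, so the classical central limit theorem shows that (9) converges in law to $N(\boldsymbol0,\boldsymbol V^\epsilon)$. For $Y=B$ it is the right-hand side of (2). This vector is normal, as one sees by taking almost sure limits, first of Riemann sums on compact subintervals and then over the subintervals. ■

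*Remark 1* Theorem 2.1 of Janicki and McElroy (2016) consists of case (i), together with case (ii) for $\epsilon_n=1/n$. For the latter they also assume that $f$ is differentiable and that
$$
\sup_{0<t<1}t(1-t)\frac{|f'(Q(t))|}{f^2(Q(t))}<\infty. \tag{10}
$$
Neither assumption was used above. Their integrability condition is (1), printed without absolute values. Since $H_k(\Xi(t))$ has constant sign near each endpoint, convergence of that integral is the same as absolute convergence. The symbol $\boldsymbol J_m$ in the integrand of their Equation (7) is a misprint for $\boldsymbol H_m$.

*Remark 2* The Gaussian tail comparison in the proof of Lemma 2.1 is standard. Its consequence in Step 1 says that averages of $w$ over intervals with endpoint $t$ are at most $Cw(t)$, which is the $A_1$ property of Muckenhoupt (1972). A bound derived from concavity plays a comparable part in Krätschmer et al. (2015).

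### 2.2. *Dependent sequences*

Steps 1–3 use independence only through (4), and an upper bound of the same order serves equally well. Let $\{Z_i\}_{i\in\mathbb Z}$ be a stationary Gaussian sequence with standard normal marginals and autocorrelations $\rho(j)$ satisfying
$$
K=\sum_{j\in\mathbb Z}|\rho(j)|<\infty. \tag{11}
$$

We use two classical results on functions $\varphi,\varphi_1,\varphi_2\in L^2(\mathrm d\Phi)$. The inequality of Gebelein (1941) states that
$$
|\mathrm{Cov}(\varphi_1(Z_0),\varphi_2(Z_j))|\le|\rho(j)|\,\{\mathrm{Var}\,\varphi_1(Z_0)\;\mathrm{Var}\,\varphi_2(Z_0)\}^{1/2}. \tag{12}
$$
The theorem of Breuer and Major (1983) implies that, under (11) and if $E\varphi(Z_0)=0$, the sum $n^{-1/2}\sum_{i=1}^n\varphi(Z_i)$ converges in law to a centred, possibly degenerate, normal variable with variance $\sum_{j\in\mathbb Z}\mathrm{Cov}(\varphi(Z_0),\varphi(Z_j))$.

**Theorem 2.2** *Let $F$ be as in Section 2.1, and let $U_i=\Phi(Z_i)$ and $X_i=Q(U_i)$, where the stationary standard Gaussian sequence $\{Z_i\}$ satisfies (11). Assume (i) or (ii) of Theorem 2.1. Then*
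$$
\sqrt n\,(\hat{\boldsymbol J}_m^{\epsilon_n}-\boldsymbol J_m^{\epsilon_n})\overset{\mathcal L}{\Longrightarrow}N(\boldsymbol0,\boldsymbol W^\epsilon),
$$
*where $\boldsymbol W^\epsilon$ is given by (3) with $s\wedge t-st$ replaced by*
$$
\Gamma(s,t)=\sum_{j\in\mathbb Z}\mathrm{Cov}\big(I\{U_0\le s\},I\{U_j\le t\}\big).
$$
*If $B^*$ is a continuous centred Gaussian process with covariance $\Gamma$, the limit is the law of the integral in (2) with $B^*$ in place of $B$.*

*Proof* By (12), the $j$th term of $\Gamma(s,t)$ has absolute value at most $|\rho(j)|\sqrt{s(1-s)t(1-t)}$. Hence $E\,b_n(t)^2\le Kt(1-t)$. Steps 1–3 then give (9), with an extra factor $\sqrt K$ in (8).

By Step 4, $\boldsymbol\psi(\Phi(Z_0))$ is centred and square integrable. Applying the Breuer–Major theorem to each linear combination of its coordinates shows that (9) has a centred normal limit with covariance $\sum_jE\,\boldsymbol\psi(U_0)\boldsymbol\psi(U_j)^{\mathrm T}$. The bound on the terms of $\Gamma$, together with (5) and (11), allows the sum to be taken inside the double integral, which gives $\boldsymbol W^\epsilon$. Finally, $\Gamma(t,t)\le Kt(1-t)$, so the assertion about $B^*$ follows as in Step 4. ■

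*Remark 3* Janicki and McElroy (2016, Section 2.2) treat fixed trimming for strongly mixing data with $\alpha(j)=O(j^{-\beta})$ for some $\beta>1+\sqrt2$. They conjecture that, as for independent data, $\epsilon_n=1/n$ is also permissible. If $\{Z_i\}$ is jointly Gaussian, then
$$
\alpha(j)\ge\Big|P(Z_0\le0,Z_j\le0)-\frac14\Big|=\frac{|\arcsin\rho(j)|}{2\pi}\ge\frac{|\rho(j)|}{2\pi},
$$
so their mixing rate implies (11). Theorem 2.2 therefore proves the conjecture, under the tail condition (1), for jointly Gaussian latent sequences. We make no claim for general strongly mixing sequences.

## 3. Examples

We specify each distribution, up to location, by its quantile density $q$. The expression under the supremum in (10) equals $t(1-t)|q'(t)|/q(t)$.

The first example shows that removing (10) enlarges the scope of the theorem. Take $q(t)=2+\sin(1/t)$. This function is continuous, positive and bounded, so (1) holds for every $m$ and Theorem 2.1 applies. However,
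$$
t(1-t)\frac{|q'(t)|}{q(t)}\ge\frac{(1-t)\,|\cos(1/t)|}{3t},
$$
which is unbounded.

The second example shows that an argument requiring a moment of order greater than two cannot recover the original theorem in full. Put $L(t)=-\log\{t(1-t)\}$, choose $c>1+m/2$, and take
$$
q(t)=\{t(1-t)\}^{-3/2}L(t)^{-c}.
$$
Then $t(1-t)|q'(t)|/q(t)\le3/2+c/\log4$, so (10) holds. Since $|\Xi(t)|\le\sqrt{2L(t)}$, the integrands in (1) are at most $CL(t)^{m/2-c}/\{t(1-t)\}$, which is integrable. All the original hypotheses are thus satisfied. Yet $|Q(t)|\sim2t^{-1/2}L(t)^{-c}$ as $t\to0$, so $E|X_1|^p=\infty$ for every $p>2$.

## 4. Concluding remarks

Both parts of Theorem 2.1 follow from the identity (7) and the bound (6). The identity places $q$ at a nonrandom argument, so no control of its oscillation, such as (10), is needed. The bound holds for every sample and every trimming level, so the extreme observations and the rate $1/n$ need no separate treatment.

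Condition (1) is used here as a sufficient condition. For necessary and sufficient conditions with independent data, see Mason and Shorack (1992).
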